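# Minimax Detection of Many Weak Spikes in Non-Gaussian Wigner Matrices: A Transition at $n^{1/4}$ Spikes

Claude

*Autonomous unpublished manuscript*

## Abstract

We test $k_0$ against $k_1$ spikes in an $n\times n$ Wigner matrix whose noise law is known, symmetric, smooth and subexponential. The $k_0$ primary spikes have a known strength $\lambda_0$, the others have a known strength $\lambda_1\le\lambda_0$, and the eigenvectors are arbitrary. We work at the detection boundary $\lambda_1\to0$, $(k_1-k_0)\lambda_1\to c$, with $k_1=o(n/\log n)$. There the trace test has limiting risk $\operatorname{erfc}(c/4)$, and we ask how far knowledge of the noise can improve on it.

If $k_1\ll n^{1/4}/\log^{5/2}n$, the minimax risk tends to $\operatorname{erfc}(c\sqrt I/4)$, where $I$ is the Fisher information of the noise. Our main lower bound shows that more primary spikes can erase this gain. If $k_0\gg n^{1/4}\log n$, $n^{-1/2}\le\lambda_0\to0$ and $k_0\lambda_0\to\infty$, then the trace test is asymptotically minimax, under a completeness condition satisfied by logistic and hyperbolic secant noise. We also find the exact risk in two further regimes, where Barankin and Bhattacharyya informations replace $I$.

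**Keywords:** Spiked Wigner matrices, Non-Gaussian noise, Minimax testing, Trace test, Random tight frames

## 1. Introduction

Weak detection in spiked matrices is well understood under Gaussian noise (Onatski et al., 2014; El Alaoui et al., 2020). Non-Gaussian noise of the same variance makes detection easier: applying the score function to every entry multiplies the signal-to-noise ratio by the Fisher information (Lesieur et al., 2017; Perry et al., 2018; Chung and Lee, 2019). Jung et al. (2020, 2023) use this to test between two fixed ranks. In rank one, Chung et al. (2022) and Choo et al. (2026) identify and attain the optimal error. These non-Gaussian results concern finitely many delocalized spikes.

Sankaranarayanan, Mukherjee and Mukherjee (2025), henceforth SMM, pose a minimax problem in which the eigenvectors are arbitrary, the number of spikes may diverge, and $k_0$ primary spikes are present under both hypotheses. For a diverging number of secondary spikes they place the detection boundary at $(k_1-k_0)\lambda_1\asymp1$, in parallel with Ke (2016) for covariance matrices. Their upper bound is the trace test. Their lower bound assumes Gaussian noise, and they leave general Wigner noise open.

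We treat that question for smooth symmetric noise, with exact constants. The finite-rank theory suggests that the Fisher information should always be attainable. We show that it is attainable up to $n^{1/4}$ spikes, apart from logarithms, and that this exponent cannot be improved. Beyond it, weak primary spikes can force the minimax risk up to that of the trace test, even though their number and strength are known. The reason is a construction of random projections with prescribed diagonal whose off-diagonal entries reveal nothing about where that diagonal is large.

Sections 1.1 and 1.2 fix the notation and the model. Sections 2 and 3 state the lower and upper bounds, and Section 4 describes the construction. Section 5 works out an example, and Section 6 lists what remains open. Full proofs are in the appendices.

### 1.1. Notation and terminology

Limits are taken as $n\to\infty$, and $a_n\ll b_n$ means $a_n/b_n\to0$. The letter $K$ denotes constants independent of $n$. For matrices, $\|\cdot\|_{op}$ and $\|\cdot\|_F$ are the operator and Frobenius norms. We write $A_{RR}$ for a principal submatrix, and $A^{\rm off}$ for $A$ with its diagonal set to zero. For functions, $\|\cdot\|_s$ and $\langle\cdot,\cdot\rangle$ refer to the noise law $F$ or its products, and $x$ also denotes the identity function. Throughout, $\zeta\sim F$.

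### 1.2. Setup and mathematical formalization

We observe $X=M+W$. The matrix $W$ is symmetric, and the variables $\sqrt n\,W_{ij}$ $(i<j)$ and $\sqrt{n/2}\,W_{ii}$ are i.i.d. with a known law $F$. We assume:

**(A)** $F$ has variance one, subexponential tails, and a positive, even, smooth density $p$. For every $j\ge1$ and $s,T>0$,
$$\mathbb E\exp\Big(s\sup_{|t|\le T}|(\log p)^{(j)}(\zeta+t)|\Big)<\infty .$$

Gaussian, logistic and hyperbolic secant noise all qualify. Put $d=k_1-k_0$. For known $0<\lambda_1\le\lambda_0$ we test
$$H_0:\ M=\lambda_0P_0\qquad\text{vs.}\qquad H_1:\ M=\lambda_0P_0+\lambda_1P_1,$$
where $P_0,P_1$ are unknown orthogonal projections of ranks $k_0,d$ with $P_0P_1=0$. The minimax risk is
$$\mathrm{Risk}_n^*=\inf_{\mathcal T}\Big\{\sup_{H_0}\mathbb P(\mathcal T=1)+\sup_{H_1}\mathbb P(\mathcal T=0)\Big\}.$$
This is the model in which SMM prove their lower bounds and calibrate their trace test. A further supremum over the strengths, as in their definition of risk, can only increase the risk. Our theorems assume (A) and
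$$\lambda_1\to0,\qquad d\lambda_1\to c\in(0,\infty),\qquad k_1\ll n/\log n.\tag{1}$$

The limiting risks have the form
$$\mathrm{err}(J)=\operatorname{erfc}\big(c\sqrt J/4\big).$$
To define the relevant values of $J$, let
$$L_t=\frac{p(\cdot-t)}{p},\qquad \ell_s=\partial_t^sL_t\big|_{t=0}=(-1)^s\frac{p^{(s)}}p .$$
By (A), the maps $t\mapsto L_t$, $t\mapsto1/L_t$ and $t\mapsto\ell_1(\cdot-t)$ are smooth into every $L^s(F)$ with $s<\infty$. Let $\mathcal K$ be the closed convex hull in $L^2(F)$ of $\{(L_t-1)/t:t>0\}$, and set
$$J_r=\min_{b_2,\dots,b_r}\Big\|\ell_1+\sum_{s=2}^rb_s\ell_s\Big\|_2^2,\qquad J_+=\min_{f\in\mathcal K}\|f\|_2^2 .$$
Here $J_1$ is the Fisher information. The number $1/J_r$ is the bound of Bhattacharyya (1946) of order $r$, and $1/J_+$ is a one-sided form of the bound of Barankin (1949).

Let $\Pi_r$ be the orthogonal projection onto $\operatorname{span}(\ell_1,\dots,\ell_r)$. Since $\langle x,L_t\rangle=t$, we have $\langle x,\ell_s\rangle=\mathbf 1_{s=1}$. Therefore
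$$1/J_r=\|\Pi_rx\|_2^2,\qquad J_1\ge J_2\ge\dots\ge1,\qquad J_1\ge J_+\ge1.\tag{2}$$
Where stated, we also use a completeness condition:

**(C)** The function $x$ lies in the closed span of $\ell_1,\ell_2,\dots$. Equivalently, $J_r\to1$.

It holds for the three laws named above (Section 5).

## 2. Lower Bounds: Regimes where Knowing the Noise Helps Less

**Theorem 1.** *Assume (A) and (1).*

*(a) Always, $\liminf\mathrm{Risk}_n^*\ge\mathrm{err}(J_1)$.*

*(b) Fix $r\ge2$. If $\lambda_0\to0$, $k_0\gg n^{1/4}\log n$ and*
$$k_0\lambda_0\min(1,\lambda_0\sqrt n)^{r-1}\to\infty,$$
*then $\liminf\mathrm{Risk}_n^*\ge\mathrm{err}(J_r)$.*

*(c) If $n^{1/4}\log n\ll d\ll\sqrt n$, then $\liminf\mathrm{Risk}_n^*\ge\mathrm{err}(J_+)$.*

Part (a) extends Theorem 2 of SMM to non-Gaussian noise in the range (1), with an explicit constant. Parts (b) and (c) describe effects that are absent for Gaussian noise, where all the informations equal one.

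## 3. Upper Bounds: Regimes where the Lower Bounds Are Attained

**Theorem 2.** *Assume (A) and (1).*

*(a) The trace test, which rejects when $\operatorname{Tr}X>k_0\lambda_0+d\lambda_1/2$, has risk tending to $\mathrm{err}(1)$.*

*(b) If $k_1\ll n^{1/4}/\log^{5/2}n$, then $\limsup\mathrm{Risk}_n^*\le\mathrm{err}(J_1)$.*

*(c) If $k_1\lambda_0(\lambda_0\sqrt n)^r\to0$ for a fixed $r\ge1$, then $\limsup\mathrm{Risk}_n^*\le\mathrm{err}(J_r)$.*

*(d) If $k_0\lambda_0\to0$, then $\limsup\mathrm{Risk}_n^*\le\mathrm{err}(J_+)$.*

Part (a) is the central limit computation of SMM. Part (b) places no upper bound on $\lambda_0$ and needs no delocalization. Combining the two theorems, and letting $r\to\infty$ in Theorem 1(b) under (C), gives the following.

**Corollary 3.** *Assume (A) and (1).*

*(i) Suppose that (C) holds, $n^{-1/2}\le\lambda_0\to0$, $k_0\lambda_0\to\infty$ and $k_0\gg n^{1/4}\log n$. Then $\mathrm{Risk}_n^*\to\operatorname{erfc}(c/4)$, and the trace test is asymptotically minimax.*

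*(ii) Suppose that $\lambda_0,\lambda_1=n^{-\alpha+o(1)}$ and $1+k_0=n^{\beta+o(1)}$, with $0<\alpha<1$ and $0\le\beta<1$. Then $\mathrm{Risk}_n^*\to\mathrm{err}(J)$ in the following cases.*

| Region | $J$ |
|---|---|
| $\max(\alpha,\beta)<1/4$ | $J_1$ |
| $1/4<\alpha<1/2$ and $\beta<\alpha$ | $J_+$ |
| $\alpha\le1/2$ and $\beta>\max(\alpha,1/4)$, under (C) | $1$ |
| $\alpha>1/2$ and $\frac{\beta-\alpha}{\alpha-1/2}<1$ | $J_1$ |
| $\alpha>1/2$ and $r-1<\frac{\beta-\alpha}{\alpha-1/2}<r$, with $r\ge2$ | $J_r$ |

**Remarks.**

1. Under (C), the table covers every $(\alpha,\beta)$ off the boundary lines. For $\alpha<1/4$, the information falls from $J_1$ to $1$ as $\beta$ crosses $1/4$.
2. With no primary spikes, the information is $J_1$ below $n^{1/4}$ spikes, $J_+$ between $n^{1/4}$ and $n^{1/2}$, and $J_1$ again above $n^{1/2}$. So at fixed total strength, the risk need not be monotone in the number of spikes.

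## 4. Ideas of Proofs of Main Results

Rescale the data as $Y=\sqrt nX=A+Z$, where $A=\sqrt nM$, and put $\tau_j=\lambda_j\sqrt n$. The normalized diagonal entries are
$$y_i=Y_{ii}/\sqrt2=A_{ii}/\sqrt2+\zeta_i,\qquad \zeta_i\overset{\rm iid}\sim F .$$
The sum of their means differs between the hypotheses by $(c+o(1))\sqrt{n/2}$.

### 4.1. Proof sketch of Theorem 1

Spreading the secondary spikes evenly moves the law of $y_i$ in the direction $\ell_1$. The primary spikes have a fixed trace, but the higher power sums of their diagonal are free. Changing these adds multiples of $\ell_2,\dots,\ell_r$, which cancel part of $\ell_1$. This step is a form of moment matching (Lepski et al., 1999; Cai and Low, 2011). The difficulty is to realize such diagonals by exact projections whose other entries do not expose them.

**Frames.** Partition a set of coordinates into *batches* of size $k$. To the coordinates of each batch assign the rows $v_i$ of an independent Haar matrix in $O(k)$. Given weights $a_i\ge0$ that are constant on batches, put
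$$x_i=\sqrt{a_i}\,v_i,\qquad A_{ij}=x_i^\top x_j,$$
with $x_i=0$ on all other coordinates. Then $\sum_ix_ix_i^\top=\tau I_k$, where $\tau=k^{-1}\sum_ia_i$. So $A$ is exactly $\tau$ times a rank-$k$ projection, and $A_{ii}=a_i$. We call $A$ a *frame* of rank $k$ and strength $\tau$.

**Hidden frames.** Fix $q\ge1$ and take $\delta\in(0,\infty)^q$. Take a *background* set $B$ of size $n_B$ and $C$ *cells* of size $N$, all disjoint, with $CN\sim n$ and with $k$ dividing $n_B$ and $C$.

In each cell independently, place $q$ *slots* at distinct uniformly random coordinates. Slot $j$ has weight $\sqrt2\delta_j$. The copies of slot $j$ in each successive group of $k$ cells form a batch. The background is split into batches of weight
$$a_*=\Big(k\tau-\sqrt2\,C\sum_j\delta_j\Big)\Big/n_B,$$
which we require to be nonnegative. The result is a frame of strength $\tau$. The background absorbs whatever mass is not placed in the slots.

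**Proposition 4.** *Let $A$ be a hidden frame. Put $a=\sqrt2\max_j\delta_j$ and $\kappa=\tau^2/n_B$. Suppose that $a=O(1)$, $\kappa\to0$, $C\log n\le n_B$, $k^2\ge\log n$, and*
$$Ca^2\log^2n\ll k^2,\qquad \frac{C^2a^2}{n}\Big(\kappa+\frac{\log n}k\Big)\to0.\tag{3}$$
*Then setting to zero all off-diagonal entries of $A$ outside $B\times B$ changes the law of $A+Z$ by $o(1)$ in total variation.*

To affect the diagonal experiment with shifts of constant size we need $C\gtrsim\sqrt n$. The first condition in (3) then requires $k\gg n^{1/4}\log n$.

The background block may itself be easy to detect, so we cannot compare with pure noise. We condition on that block and control the overlap of two samples from its posterior.

### 4.2. Proof sketch of Theorem 2

The tests add a correction to the trace that lowers its variance. The correction is biased when the $A_{ii}$ are far from zero. For part (b), we estimate the $A_{ii}$ from the off-diagonal entries with total truncated squared error $O(k_1^2\log^5n)$, and recenter. The remaining bias is negligible when this error is $o(\sqrt n)$, which gives the exponent $1/4$ again. Imputing a diagonal from off-diagonal entries is familiar from heteroskedastic PCA (Zhang et al., 2022). Our bound needs neither incoherence nor a spectral gap.

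## 5. A Worked Example

Let $p(x)=\frac12\operatorname{sech}(\pi x/2)$, the example used by Jung et al. (2020) and Chung et al. (2022). Write $\tanh(\pi x/2)=\cos\vartheta$. Under $F$, the angle $\vartheta$ is uniform on $(0,\pi)$.

We have $\ell_1=\frac\pi2\cos\vartheta$ and $\ell_{s+1}=\ell_1\ell_s-\ell_s'$. Hence $\ell_s$ is a mean-zero polynomial of exact degree $s$ in $\cos\vartheta$, and $\ell_1,\dots,\ell_r$ span the same space as $\cos\vartheta,\dots,\cos r\vartheta$. Since
$$x=\frac2\pi\log\cot\frac\vartheta2=\frac4\pi\sum_{j\text{ odd}}\frac{\cos j\vartheta}j,$$
equation (2) gives
$$J_r=\frac{\pi^2/8}{\sum_{j\le r,\ j\text{ odd}}j^{-2}}\ \downarrow\ 1 .$$
So (C) holds, and the table in Corollary 3 contains infinitely many distinct risks.

Moreover $1<J_+<J_1$. Every element of $\mathcal K$ is at least $-\pi/2$, whereas $J_+=1$ would force $x\in\mathcal K$. If $J_+=J_1$, then $\ell_1$ would be the minimizer over $\mathcal K$, giving $\langle\ell_1,L_t\rangle\ge J_1t$ for all $t>0$. This is impossible because $\ell_1$ is bounded.

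For logistic noise, $\ell_s$ is again a polynomial of exact degree $s$ in a hyperbolic tangent, so (C) follows from the density of polynomials. For Gaussian noise, $\ell_1=x$.

## 6. Discussion

Knowing the noise law can improve the constant of the trace test, but the improvement is limited by how much of the signal's diagonal can be recovered from its other entries.

Several cases remain open. We have not determined the risk inside the logarithmic window around $n^{1/4}$, for fixed $\lambda_0$ with $k_0\gg n^{1/4}$, or in the third row of the table when (C) fails. The test in Theorem 2(b) examines all principal submatrices, and we do not know whether a polynomial-time test can match it.

## Appendix A. Proof of Lemmas

### A.1. Comparison of Haar and Gaussian matrices

The following comparison by polar decomposition is classical; see Tropp (2012).

**Lemma 5.** *Let $(v_i)$ be the rows of independent Haar matrices in $O(k)$, and let $(g_i)$ be i.i.d. $N(0,I_k/k)$. There is $\mu_k\ge3^{-1/2}$ such that $\mathbb E\phi(v)\le\mathbb E\phi(g/\mu_k)$ whenever $\phi\ge0$ is convex in each matrix separately. In particular,*
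$$\mathbb E\exp\sum_ib_i^\top v_i\le\exp\Big(\frac3{2k}\sum_i|b_i|^2\Big).\tag{4}$$
*If $\Gamma$ is symmetric with zero diagonal and $\|\Gamma\|_{op}\le k/24$, then*
$$\mathbb E\exp\sum_{i,j}\Gamma_{ij}v_i^\top v_j\le\exp\big(18\|\Gamma\|_F^2/k\big).\tag{5}$$

*Proof.* Write a $k\times k$ matrix with i.i.d. $N(0,1/k)$ entries in polar form $OS$. The factors are independent, $O$ is Haar, and $\mathbb ES=\mu_kI$. A uniformly chosen singular value has second moment $1$ and fourth moment $2+1/k\le3$. Hölder's inequality gives $\mu_k\ge3^{-1/2}$. Applying Jensen's inequality to one matrix at a time proves the comparison, and (4) follows.

For (5), delete the within-batch blocks of $\Gamma$, which does not change the sum. The resulting matrix $\tilde\Gamma$ has trace zero and $\|\tilde\Gamma\|_{op}\le2\|\Gamma\|_{op}$. The comparison bounds the expectation by $\det(I-2\tilde\Gamma/(k\mu_k^2))^{-k/2}$. Now use $-\log(1-z)\le z+z^2$ for $|z|\le1/2$. ∎

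For $i\ne j$ we also use the standard bounds
$$\mathbb E(v_i^\top v_j)^4\le3/k^2,\qquad \mathbb P\big((v_i^\top v_j)^2>8\log n/k\big)\le2n^{-4}.\tag{6}$$

### A.2. A conditional second moment bound

**Lemma 6.** *Suppose that, given a parameter $\theta$ and data $\mathcal D$, the variables $Y_e-A_e(\theta)$ are i.i.d. with law $F$. Let $\mathcal G$ be an event determined by $(\theta,\mathcal D)$, with probability tending to one, on which $\max_e|A_e|=O(1)$. Let primes denote a second copy of $\theta$, conditionally independent given $\mathcal D$. Suppose that for every constant $K$,*
$$\limsup\mathbb E\Big[\mathbf 1_{\mathcal G\cap\mathcal G'}\exp\sum_{e:A_eA_e'\ne0}\big(J_1A_eA_e'+K(A_e^4+A_e'^4)\big)\Big]\le1 .$$
*Then replacing every $A_e$ by zero changes the law of $(\mathcal D,(Y_e))$ by $o(1)$ in total variation.*

*Proof.* The function $\log\langle L_s,L_t\rangle$ is smooth, vanishes on both axes, and is invariant under $(s,t)\mapsto(-s,-t)$. Its mixed derivative at the origin is $J_1$. So on bounded sets,
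$$\log\langle L_s,L_t\rangle\le J_1st+K(s^4+t^4).\tag{7}$$
The likelihood ratio of the two laws is $\mathbb E[\prod_eL_{A_e}(Y_e)\mid\mathcal D]$, where the expectation is over $\theta$. Let $\tilde L$ be this expression with $\mathbf 1_{\mathcal G}$ inserted. Under the law with $A_e=0$, it has mean $\mathbb P(\mathcal G)\to1$ and second moment
$$\mathbb E\Big[\mathbf 1_{\mathcal G\cap\mathcal G'}\prod_e\langle L_{A_e},L_{A'_e}\rangle\Big]\le1+o(1).$$
Hence $\tilde L\to1$ in $L^2$, and the likelihood ratio tends to one in $L^1$. ∎

### A.3. Evenly spread secondary spikes

**Lemma 7.** *Assume (1). Let $A$ be a frame of rank $d$ and strength $\tau_1$, with equal weights on a fixed set of $m\sim n$ coordinates. Deleting its off-diagonal entries changes the law of $A+Z$ by $o(1)$ in total variation.*

*Proof.* The common weight is $a=d\tau_1/m=O(n^{-1/2})$, and it bounds every entry. By (6), $\mathbb E\sum_{i\ne j}A_{ij}^4=O(d^2\lambda_1^4)=O(\lambda_1^2)$. Apply Lemma 6 with trivial $\mathcal D$ and $\mathcal G=\{\sum_{i\ne j}A_{ij}^4\le\lambda_1\}$.

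The quartic terms are $o(1)$. For the bilinear term, condition on $A$ and use (5) with $\Gamma=J_1aA^{\rm off}/2$. Here $\|\Gamma\|_{op}/d=O(\lambda_1^2)$ and $\|\Gamma\|_F^2/d=O(d^2\lambda_1^4)$, and both tend to zero. ∎

### A.4. Testing from independent cells

**Lemma 8.** *Let $\Lambda,\Lambda'$ be densities with respect to $F^{\otimes N}$, and let $C\to\infty$. Suppose that $\Lambda\to1$ in probability, that $1/\Lambda$ and $\sqrt C(\Lambda'-\Lambda)$ are bounded in every $L^s$ with $s<\infty$, and that $C\|\Lambda'-\Lambda\|_2^2\to c^2J/2$. Then the least sum of errors for testing $\Lambda$ against $\Lambda'$ from $C$ independent samples tends to $\mathrm{err}(J)$.*

*Proof.* Put $\sigma^2=c^2J/2$ and $\xi=\Lambda'/\Lambda-1$. Under $\Lambda$ we have $\mathbb E\xi=0$, $C\,\mathbb E\xi^2\to\sigma^2$ and $\mathbb E\xi^4=O(C^{-2})$. By Taylor expansion and Lyapunov's theorem, the log likelihood ratio converges in law to $N(-\sigma^2/2,\sigma^2)$. The least sum of errors is the null expectation of the minimum of $1$ and the likelihood ratio. It therefore tends to $2\Phi(-\sigma/2)=\mathrm{err}(J)$. ∎

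## Appendix B. Proof of Proposition 4

We apply Lemma 6. The parameter $\theta$ consists of the slot positions, the Haar matrices of the slots, and the Haar matrices of the background. The data $\mathcal D$ consist of the diagonal of $Y$ and the block $Y^{\rm off}_{BB}$.

The law of the diagonal depends only on the positions, and that of $Y_{BB}^{\rm off}$ only on the background matrices. So for the two copies $\theta,\theta'$, the following are independent:

- the pairs of slot positions, which are i.i.d. across cells;
- the block $Y_{BB}^{\rm off}$ together with the two backgrounds;
- the slot matrices of both copies, which are i.i.d. Haar.

**Step 1: the good event.** Let $\bar L$ be the likelihood ratio of $Y_{BB}^{\rm off}$ against pure noise. Let $\mathcal G_B$ be the event
$$\bar L\ge1/n,\qquad\max_{i\ne j\in B}|A_{ij}|\le1,\qquad\sum_{i\ne j\in B}A_{ij}^4\le\kappa k^2 .$$
The first requirement fails with probability at most $1/n$. Since $a_*\le k\tau/n_B$, we have $a_*^2\log n/k\le\kappa k\log n/n_B\le\kappa$. By (6), the second therefore holds with probability tending to one. The sum in the third has mean at most $3\kappa^2k^2$, so Markov's inequality applies.

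Let $\mathcal G$ be the event that $\mathcal G_B$ holds and that, for all slots $i\ne i'$,
$$A_{ii'}^2\le\frac{8a^2\log n}k,\qquad\sum_{j\in B}A_{ij}^4\le28a^2\kappa .\tag{8}$$
The first bound holds with probability tending to one by (6). For the second, condition on $v_i$ and put $f=k^2\sum_{j\in B}(v_i^\top v_j)^4$. With $\xi_j$ i.i.d. standard normal, Lemma 5 gives
$$\mathbb E(f-27n_B)_+^2\le81\operatorname{Var}\sum_{j\in B}\xi_j^4\le Kn_B .$$
So $\mathbb P(f>28n_B)\le K/n_B$. There are $qC\ll n_B$ slots, and therefore $\mathbb P(\mathcal G)\to1$.

**Step 2: the overlap of the positions.** Let $R$ be the set of coordinates that are slots in both copies. Put
$$\varepsilon_1=a^4\log^2n/k^2,\qquad\varepsilon_2=a^2\kappa .$$
We claim that for every constant $K$,
$$\mathbb E\exp\big(K\varepsilon_1|R|^2+K\varepsilon_2|R|\big)\to1.\tag{9}$$

In one cell, a placement $\pi$ has likelihood ratio $V_\pi=\prod_jL_{\delta_j}(y_{\pi(j)})$. Let $\Lambda_\delta$ be the average of $V_\pi$ over all placements. The pair $(\pi,\pi')$ has density $\int V_\pi V_{\pi'}\Lambda_\delta^{-1}\,dF^{\otimes N}$ with respect to the uniform law. By Jensen's inequality, $1/\Lambda_\delta$ is at most the average of $1/V_\pi$, so it is bounded in every $L^s$. By Hölder's inequality, the density is at most $K$.

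The two placements therefore intersect with probability at most $K/N$. It follows that $|R|\le qS$, where $S\le C$ is binomial with mean at most $\mu=KC^2/n$. Our assumptions give
$$\varepsilon_1C+\varepsilon_2\to0,\qquad\varepsilon_1\mu^2+\varepsilon_2\mu\to0 .$$
Choose $z\to\infty$ with $z\ge e^2\mu$ and $\varepsilon_1z^2+\varepsilon_2z\to0$. On $\{S<z\}$ the exponent in (9) is $o(1)$. On $\{S=s\}$ with $s\ge z$ it is at most $s/2$, while $\mathbb P(S\ge s)\le(e\mu/s)^s\le e^{-s}$. This proves (9).

**Step 3: the overlap of the backgrounds.** Let $Q=\sum_{j\in B}x_jx_j'^\top$. We claim that
$$\mathbb E\Big[\mathbf 1_{\mathcal G_B\cap\mathcal G_B'}\,e^{\|Q\|_F^2}\,\mathbf 1\{\|Q\|_F^2>100\kappa k^2\}\Big]\to0.\tag{10}$$

First draw the two backgrounds independently from the prior, and write $\mathbb E_0$ for this expectation. For any $k\times k$ matrix $\Gamma$, conditioning on $x'$ and using (4) gives
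$$\mathbb E_0\exp\operatorname{Tr}(\Gamma^\top Q)\le\exp\Big(\frac{3a_*^2n_B}{2k^2}\|\Gamma\|_F^2\Big)\le\exp\big(\tfrac32\kappa\|\Gamma\|_F^2\big).$$
Average over $\Gamma$ with i.i.d. $N(0,1/(6\kappa))$ entries. This yields
$$\mathbb E_0\exp\big(\|Q\|_F^2/(12\kappa)\big)\le2^{k^2/2}.$$

Now return to the posterior copies. Relative to pure noise and two independent priors, the block and the two backgrounds have joint density
$$\bar L^{-1}\prod_{i<j\in B}L_{A_{ij}}(Y_{ij})L_{A'_{ij}}(Y_{ij}).$$
On $\mathcal G_B\cap\mathcal G_B'$, bound $\bar L^{-1}$ by $n$, integrate out the block, and apply (7). We have $\sum_{i,j\in B}A_{ij}A'_{ij}=\|Q\|_F^2$, and the diagonal terms of this sum are nonnegative. Hence, for large $n$,
$$\mathbb E\Big[\mathbf 1_{\mathcal G_B\cap\mathcal G_B'}e^{\|Q\|_F^2/(24\kappa)}\Big]\le n\,e^{K\kappa k^2}\,\mathbb E_0\exp\Big(\Big(\frac1{24\kappa}+\frac{J_1}2\Big)\|Q\|_F^2\Big)\le e^{2k^2}.$$
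Eventually $(\frac1{24\kappa}-1)100\kappa\ge4$. The left side of (10) is then at most $e^{-2k^2}$, which tends to zero.

**Step 4: the second moment.** Only entries in $R\times R$ and $R\times B$ contribute to the exponent in Lemma 6. That exponent is at most $\Xi_0+\Xi_1+\Xi_2$, where $\Xi_0$ collects the quartic terms and
$$\Xi_1=J_1\sum_{i<j\in R}A_{ij}A'_{ij},\qquad\Xi_2=J_1\sum_{i\in R}x_i^\top Qx_i' .$$
By Hölder's inequality, it suffices to show that $\mathbb E[\mathbf 1_{\mathcal G\cap\mathcal G'}e^{3\Xi_l}]\le1+o(1)$ for $l=0,1,2$.

*The term $\Xi_0$.* By (8), $\Xi_0\le K\varepsilon_1|R|^2+K\varepsilon_2|R|$. Apply (9).

*The term $\Xi_1$.* In either copy,
$$\sum_{i\text{ slot}}x_ix_i^\top\preceq(qCa/k)\,I_k.\tag{11}$$
Condition on the first copy and on the positions of the second. Apply (5) to the vectors $v_i'$, with $\Gamma_{ij}=\frac32J_1\sqrt{a_i'a_j'}\,A_{ij}$ for distinct $i,j\in R$ and $\Gamma_{ij}=0$ otherwise. By (11) and (3), $\|\Gamma\|_{op}\le KCa^2/k\ll k$. By (8), $\|\Gamma\|_F^2/k\le K\varepsilon_1|R|^2$. Apply (9).

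*The term $\Xi_2$.* Replace $\mathcal G\cap\mathcal G'$ by $\mathcal G_B\cap\mathcal G_B'$, and condition on everything except the slot matrices.

Suppose first that $\|Q\|_F^2\le100\kappa k^2$. For independent standard Gaussian vectors $g,g'$ and $\sigma^2\|Q\|_{op}^2\le1/2$,
$$\mathbb Ee^{\sigma g^\top Qg'}=\det(I-\sigma^2Q^\top Q)^{-1/2}\le e^{\sigma^2\|Q\|_F^2}.$$
Lemma 5 bounds the conditional mean of $e^{3\Xi_2}$ by a product of $|R|$ such factors, each with $\sigma\le Ka/k$. Since $\sigma^2\|Q\|_F^2\le K\varepsilon_2\to0$, this product is at most $e^{K\varepsilon_2|R|}$. Apply (9).

Suppose instead that $\|Q\|_F^2>100\kappa k^2$. Apply (4) to the first copy and (11) to the second. For large $n$, the conditional mean is at most
$$\exp\big(KCa^2\|Q\|_F^2/k^2\big)\le e^{\|Q\|_F^2}.$$
By (10), this case contributes $o(1)$. ∎

## Appendix C. Proof of Theorem 1

We construct priors on $H_0$ and $H_1$. The least sum of errors between the two mixtures is a lower bound for $\mathrm{Risk}_n^*$. Primary spikes that we do not need are placed on reserved coordinate vectors, identically under both priors. This uses $o(n)$ coordinates.

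The cell density $\Lambda_\delta$ from Appendix B is a U-statistic of order $q$. Its kernel $\Psi_\delta$ is the symmetrization of $L_{\delta_1}\otimes\dots\otimes L_{\delta_q}$. For a symmetric mean-zero kernel $\psi$, put $\psi_1(y)=\mathbb E\psi(y,\zeta_2,\dots,\zeta_q)$. We use the standard bounds (Serfling, 1980, Chapter 5)
$$\|U(\psi)\|_s\le\frac{K\|\psi\|_s}{\sqrt N}\quad(s\ge2),\qquad\Big\|U(\psi)-\frac qN\sum_{i=1}^N\psi_1(y_i)\Big\|_2\le\frac{K\|\psi\|_2}N,\tag{12}$$
where $K$ depends only on $q$ and $s$. In particular, $\Lambda_\delta\to1$ in $L^2$ when $\delta$ is bounded and $N\to\infty$.

### C.1. Parts (b) and (a)

**Parameters.** Let $\omega\to\infty$ sufficiently slowly. Set $q=r$ and
$$\eta=\frac{\min(1,\tau_0)}\omega,\qquad C_0=\lceil\omega\sqrt n\,\eta^{-r}\rceil,\qquad k=\min(k_0,C_0),$$
$$C=k\lceil C_0/k\rceil,\qquad n_B=k\lceil n/(\omega k)\rceil .$$
Then $C_0\le C\le2C_0$ and $\kappa=\tau_0^2/n_B\le\omega\lambda_0^2\to0$. The slot weights will satisfy $a=O(\eta)$. We check the conditions of Proposition 4, together with $C\eta\ll k\tau_0$, which ensures $a_*\ge0$.

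- If $\tau_0\ge1$, then $C\asymp\omega^{r+1}\sqrt n$ and $k\ge\min(k_0,\sqrt n)$. Also $k\tau_0\ge\min(k_0\lambda_0\sqrt n,C_0)\gg C\eta$. The first part of (3) follows from $k_0\gg n^{1/4}\log n$. The second follows from $C^2\eta^2/n=O(\omega^{2r})$.
- If $\tau_0<1$, the hypothesis reads $k_0\tau_0^r\gg\sqrt n$. So $k=C=C_0\ge\sqrt n$ and $C\eta=k\tau_0/\omega$. The first part of (3) is immediate. The second expression in (3) is $O(\omega k^2/n^2+k\log n/n)$, which tends to zero by (1).

In both cases $C\log n\le n_B\ll n$ and $k^2\ge\log n$. Split the coordinates that are neither reserved nor in $B$ into $C$ cells of size $N$, leaving fewer than $C$ unused. Then $CN\sim n$. Put
$$m=d\lfloor C(N-q)/d\rfloor\sim n,\qquad t=\frac{d\tau_1}{\sqrt2\,m}\sim\frac c{\sqrt{2n}},\qquad\gamma=Nt .$$
Note that $\gamma\asymp\sqrt n/C\ll\eta^r$.

**The two diagonals.** Let $f=\ell_1+\sum_{s=2}^rb_s\ell_s$ attain $J_r$, and put $b_1=0$. Take $\delta=(\eta,2\eta,\dots,r\eta)$, and choose $\delta'$ such that
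$$\sum_j(\delta_j'^s-\delta_j^s)=s!\,b_s\gamma\qquad(1\le s\le r).\tag{13}$$
The first $r$ power sums have a nonsingular Jacobian at $(1,\dots,r)$. After rescaling by $\eta$, the inverse function theorem gives a solution with $|\delta'-\delta|=O(\gamma\eta^{1-r})=o(\eta)$.

**The priors.** Under $H_0$, use a hidden frame of rank $k$ and strength $\tau_0$ with slots $\delta$. Under $H_1$, use one with slots $\delta'$. Add to it an equally weighted frame of rank $d$ and strength $\tau_1$, supported on $m$ cell coordinates that are not slots. The supports are disjoint, so both priors have exactly the required spectra.

We simplify the law under $H_1$ in three steps, each costing $o(1)$ in total variation.

1. Given the primary frame, Lemma 7 replaces the secondary frame by a shift $t$ of $m$ of the $y_i$.
2. We extend this shift to all cell coordinates. The conditional $\chi^2$-divergence is at most $(1+Kt^2)^{CN-m}-1=o(1)$.
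3. The shift is now deterministic, so Proposition 4 applies to the primary frame.

Under $H_0$ we apply Proposition 4 directly. By (13) with $s=1$, the background weight is the same under both priors. The two laws now differ only on the diagonals of the $C$ independent cells. A cell has density $\Lambda=\Lambda_\delta$ under $H_0$. Under $H_1$, its density $\Lambda'$ is that of a sample from $\Lambda_{\delta'}$ with $t$ added to every coordinate.

**Effect of changing $\delta$.** The map $\delta\mapsto\Psi_\delta$ is smooth into each $L^s$ and invariant under permutations of $\delta$. Its Taylor polynomial of degree $r$ at zero is therefore a polynomial in the first $r$ power sums. Near $\delta$, the Taylor remainder has gradient $O(\eta^r)$. So (13) gives $\|\Psi_{\delta'}-\Psi_\delta\|_s=O(\gamma)$. In the same way,
$$\Big\|\sum_j(L_{\delta_j'}-L_{\delta_j})-\gamma(f-\ell_1)\Big\|_2=O(\gamma\eta).$$
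For $\psi=\Psi_{\delta'}-\Psi_\delta$, the sum over $j$ equals $q\psi_1$. Since $\gamma/\sqrt N=t\sqrt N$, the bounds (12) give
$$\|\Lambda_{\delta'}-\Lambda_\delta\|_s=O(t\sqrt N),\qquad\Big\|\Lambda_{\delta'}-\Lambda_\delta-t\sum_i(f-\ell_1)(y_i)\Big\|_2=o(t\sqrt N).\tag{14}$$

**Effect of the shift.** Fix a placement. Let $\sigma_i=\delta_j'$ if coordinate $i$ holds slot $j$, and $\sigma_i=0$ otherwise. With $V(u)=\prod_iL_{u+\sigma_i}(y_i)$,
$$V(t)-V(0)=\int_0^tV(u)\sum_i\ell_1(y_i-u-\sigma_i)\,du .$$
For integers $s\ge1$ we have $\mathbb EL_u^s=1+O(u^2)$, and $Nt^2+\eta^2\to0$. Hence $V(u)\to1$ in every $L^s$, uniformly in $u\in[0,t]$ and in the placement.

The sum in the integrand differs from $\sum_i\ell_1(y_i)$ by $O(Nt+\eta)=o(\sqrt N)$ in $L^s$. Also $\|\sum_i\ell_1(y_i)\|_s=O(\sqrt N)$. Averaging over placements gives
$$\Big\|\Lambda'-\Lambda_{\delta'}-t\sum_i\ell_1(y_i)\Big\|_s=o(t\sqrt N).\tag{15}$$

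Since $CNt^2\to c^2/2$, equations (14) and (15) show that Lemma 8 applies with $J=\|f\|_2^2=J_r$. This proves (b).

For (a), reserve coordinates for all the primary spikes, use no slots and no background, and take $C=\lfloor\sqrt n\rfloor$. Then $\Lambda=1$. Lemma 7 and (15), with $q=\eta=0$, show that Lemma 8 applies with $J=J_1$. ∎

### C.2. Part (c)

Fix $q$ and $\delta^*\in(0,\infty)^q$, and put $D=\sum_j\delta_j^*$. Reserve coordinates for all the primary spikes. Under $H_1$, let the secondary spikes form a hidden frame of rank $d$ and strength $\tau_1$, with
$$C=d\lfloor\tau_1/(\sqrt2D)\rfloor,\qquad n_B=d\lceil n/(d\log n)\rceil .$$
Take $\delta$ to be the multiple of $\delta^*$ for which $a_*=0$. Since $d\ll\sqrt n$, we have $\tau_1\to\infty$. Hence $\delta\to\delta^*$ and $C\sim c\sqrt{n/2}/D$.

The conditions of Proposition 4 hold because $d\gg n^{1/4}\log n$. It remains to test $\Lambda=1$ against $\Lambda'=\Lambda_\delta$ from $C$ cells. We have $C/N\to c^2/(2D^2)$, so by (12), Lemma 8 applies with
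$$J=\Big\|\frac1D\sum_j(L_{\delta_j^*}-1)\Big\|_2^2 .$$
The entries of $\delta^*$ may be repeated with arbitrary multiplicities, so the functions inside the norm are dense in $\mathcal K$. Taking the infimum over $q$ and $\delta^*$ gives $J_+$. ∎

## Appendix D. Proof of Theorem 2

### D.1. Corrected trace tests: parts (a) and (c)

Part (a) follows from $\operatorname{Tr}X-\operatorname{Tr}M=\sqrt{2/n}\sum_i\zeta_i$ and the central limit theorem.

Fix $r\ge1$ and $\varepsilon>0$. The function $\Pi_rx-x$ is orthogonal to $1,\ell_1,\dots,\ell_r$. A dense subspace meets any closed subspace of finite codimension densely. So by (2), there is $g\in C_c^\infty(\mathbb R)$ with the same orthogonality relations and $\|x+g\|_2^2\le1/J_r+\varepsilon$.

The function $G(u)=\mathbb Eg(\zeta+u)$ is smooth and bounded, and its derivatives of orders $0,\dots,r$ vanish at zero. With $v(u)=\operatorname{Var}(\zeta+g(\zeta+u))$, we therefore have
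$$|G(u)|\le K\min(|u|,1)^{r+1},\qquad|v(u)-v(0)|\le K\min(|u|,1).$$

Let $\hat A_{ii}$ be functions of the off-diagonal entries, and put $u_i=(A_{ii}-\hat A_{ii})/\sqrt2$. Consider the statistic
$$S=\sum_i\big[y_i+g(y_i-\hat A_{ii}/\sqrt2)\big].$$
Suppose that, uniformly over both hypotheses,
$$\sum_i\min(|u_i|,1)^{r+1}=o_{\mathbb P}(\sqrt n).\tag{16}$$
Given the off-diagonal entries, $S-\sqrt{n/2}\operatorname{Tr}M$ is the sum of the independent variables $\zeta_i+g(\zeta_i+u_i)$. This sum has mean $o_{\mathbb P}(\sqrt n)$ and variance $nv(0)+o_{\mathbb P}(n)$, and its terms have bounded third absolute moments. By the Berry–Esseen theorem,
$$S/\sqrt n-\operatorname{Tr}M/\sqrt2\ \Rightarrow\ N(0,v(0))$$
uniformly over both hypotheses.

Thresholding midway between the two centers gives limiting risk $\mathrm{err}(1/v(0))$. Letting $\varepsilon\to0$ shows that (16) implies $\limsup\mathrm{Risk}_n^*\le\mathrm{err}(J_r)$.

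For (c), take $\hat A_{ii}=0$. Since $0\le A_{ii}\le\tau_0$ and $\sum_iA_{ii}\le k_1\tau_0$, the sum in (16) is at most $\sqrt n\,k_1\lambda_0\tau_0^r=o(\sqrt n)$. ∎

### D.2. Estimating the diagonal: part (b)

With probability tending to one,
$$\|Z^{\rm off}_{RR}\|_{op}\le\sqrt{|R|}\,\log^2n\qquad\text{for all }R\subseteq\{1,\dots,n\}.\tag{17}$$
Indeed, with probability tending to one all entries are at most $K\log n$ in absolute value. Truncating them at this level keeps them centered, by symmetry. Hoeffding's inequality and a $1/4$-net of the sphere bound the failure probability for the truncated matrix by $\sum_{m\ge1}2(9n)^me^{-m\log^2n/K}=o(1)$.

Choose measurably a symmetric matrix $\hat A$, of rank at most $k_1$ and norm at most $\tau_0$, such that (17) holds with $Y-\hat A$ in place of $Z$. If there is none, set $\hat A=0$. This choice uses only the off-diagonal entries of $Y$.

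On the event (17), the true matrix $A$ is feasible. So $\Delta=A-\hat A$ has rank at most $2k_1$, and $\|\Delta_{RR}^{\rm off}\|_{op}\le2\sqrt{|R|}\log^2n$ for all $R$.

Fix $u>0$ and let $R=\{i:\Delta_{ii}\ge u\}$. The matrix $(\Delta_{ij}/\sqrt{\Delta_{ii}\Delta_{jj}})_{i,j\in R}$ has unit diagonal and rank at most $2k_1$. Its trace is at most its rank times its norm, so
$$|R|\le2k_1\Big(1+\frac{2\sqrt{|R|}\log^2n}u\Big),\qquad\text{and hence}\qquad|R|\le4k_1+\frac{64k_1^2\log^4n}{u^2}.$$
The same bound holds for $-\Delta$. Using the trivial bound $n$ when $u\le1/n$, we obtain
$$\sum_i\min(\Delta_{ii}^2,1)=\int_0^12u\,\#\{i:|\Delta_{ii}|\ge u\}\,du\le Kk_1^2\log^5n=o(\sqrt n).$$
This is (16) with $r=1$. ∎

### D.3. The one-sided test: part (d)

Let $f^*$ be the element of $\mathcal K$ of least norm, and put $h^*=f^*/J_+$. Then $\|h^*\|_2^2=1/J_+$. By the projection theorem, $\langle h^*,L_u-1\rangle\ge u$ for all $u\ge0$. We first regularize $h^*$.

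Fix a small $\varepsilon>0$. For large $T$, the function
$$h_1=\max(h^*,-T)+2(x-T)_+$$
satisfies $h_1\ge h^*$ and $\|h_1-h^*\|_2\le\varepsilon$. It follows that $\langle h_1-h^*,L_u-1\rangle\ge-K\varepsilon u$, with $K$ independent of $\varepsilon$. For $u\le1$ this is the Cauchy–Schwarz inequality, and for $u\ge1$ it follows from $h_1\ge h^*$.

Now cap the first term of $h_1$ at a level $T'>0$, and call the result $h$. For $u\ge u_0=3T+\|h_1\|_2$ and every $T'$,
$$\langle h,L_u-1\rangle\ge-T+2(u-T)-\|h_1\|_2\ge u .$$
On $[0,u_0]$ we have $\|L_u-1\|_2=O(u)$. Taking $T'$ large, we obtain $\|h-h^*\|_2\le2\varepsilon$ and
$$(1-K\varepsilon)u\le\langle h,L_u-1\rangle\le K_\varepsilon u\qquad(u\ge0).$$
The upper bound holds because $h$ is the sum of a bounded function and a Lipschitz function.

Let $S=\sum_i(h(y_i)-\mathbb Eh(\zeta))$. Its mean is $O(k_0\lambda_0\sqrt n)=o(\sqrt n)$ under $H_0$, and at least $(1-K\varepsilon)\,d\lambda_1\sqrt{n/2}$ under $H_1$. The centered summands have bounded third absolute moments. The function $u\mapsto\operatorname{Var}h(\zeta+u)$ is bounded and continuous at zero, and $\sum_iA_{ii}=O(\sqrt n)$ with $A_{ii}\ge0$. Hence $\operatorname{Var}S=n\operatorname{Var}h(\zeta)+o(n)$ uniformly over both hypotheses.

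Reject when $S>(1-K\varepsilon)c\sqrt{n/8}$. By the Berry–Esseen theorem, the limiting risk is at most
$$\operatorname{erfc}\left(\frac{(1-K\varepsilon)\,c}{4\,(J_+^{-1/2}+2\varepsilon)}\right).$$
Letting $\varepsilon\to0$ completes the proof. ∎
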